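# A SHORT PROOF OF CHUBANOV'S POLYNOMIAL BOUND FOR SEPARABLE CONVEX OPTIMIZATION WITH LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Chubanov's theorem on minimizing a polynomially computable separable convex function subject to rational linear equations and finite bounds on the variables. Given a feasible point strictly between the bounds, our variant of his method finds an $\varepsilon$-approximate solution in polynomial time, using the same oracle for homogeneous linear systems. The proof uses only the monotonicity of secant slopes and a counting argument. With arithmetic operations and rounding counted at unit cost, the running time estimate improves on the original one: a cubic term and a logarithmic factor in the cost of an iteration disappear.

**Key words.** Separable convex function, descent method, scaling, polynomial algorithm

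**AMS subject classifications.** 90C25

## 1. Introduction.

In this paper, we revisit the minimization of $F(x)=\sum_{j=1}^n F_j(x_j)$ subject to $Ax=b$ and $\mathbf 0\le x\le u$. The data are rational. The functions $F_j:\mathbb R\to\mathbb R$ are convex and can be evaluated in polynomial time, but need not be differentiable.

Chubanov [3, Theorem 12] proved that, starting from a feasible point $z$ of polynomial size with $\mathbf 0<z<u$, a descent method reaches accuracy $\varepsilon\in(0,1]$ in time

$$O\left(\left(n^3+T+Pn\left(\log\frac{nKU}{\varepsilon}\right)^2\right) n\log\frac{n\max\{1,\Gamma\}}{\varepsilon}\right). \tag{1}$$

Here $T$ is the time for solving an auxiliary homogeneous linear system, $P$ is the time for evaluating one $F_j$, $K$ bounds the slopes of the $F_j$, $U=\|u\|_\infty$, and $\Gamma$ is the optimality gap of $z$. His theorem also states that $T$, $P$, and the sizes of all numbers are polynomially bounded.

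We prove all of these guarantees, with the same input and the same oracle, for a simplified form of the method (Theorem 4). Our estimate omits the term $n^3$ and the square in (1). No result of [3] is used. There are three simplifications.

- In [3], each slope of the local model is found by two nested searches (Lemmas 3 and 4 there). We take the least entry of an explicit list of difference quotients.
- In [3], the sizes of the numbers are controlled by converting each answer of the oracle into a vertex of a polytope (Lemma 8 and the Appendix there) and rounding the step length. We round the slopes instead, and use the answer as it comes.
- In [3], the scaling has an initial search and two nested loops (Lemmas 10 and 11 there). We use one loop, which doubles the scale after a success and halves it after a failure.

Several ideas come from earlier work. The local model, the homogeneous system, and the scaling framework are those of Chubanov [3]; two-segment models were studied before by Meyer [9]. The principle of either gaining $\delta$ or certifying a small gap goes back to the $\varepsilon$-descent method of Bertsekas and Mitter [2]. For separable problems it is the fortified descent of Rockafellar [11]; see also Bertsekas [1]. Our slopes are discrete versions of the approximate directional derivatives behind these methods. For linear objectives they resemble the modified costs in the geometric scaling of Schulz and Weismantel [12].

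The observation that restricting step lengths to powers of two loses only a constant factor is known in integer programming; see Eisenbrand et al. [4, Lemma 9]. Doubling and halving a parameter is common in adaptive step size rules, such as that of Nesterov [10]. Our contribution is to combine these devices with the rounding of slopes into a short proof of the full theorem.

Among other approaches, the algorithm of Hochbaum and Shanthikumar [7] is polynomial when the subdeterminants of $A$ are polynomially bounded, and Karzanov and McCormick [8] treat unimodular spaces. The ellipsoid method [5] needs no separability, and neither do the recent localization methods of Halbey, Welzel, and Pokutta [6]. These last results concern different oracles and do not state a bound of the form (1).

## 2. Separable convex problem and model of computation.

An instance $I$ has the form

$$\min\Big\{F(x)=\sum_{j=1}^nF_j(x_j)\ \Big|\ Ax=b,\ \mathbf 0\le x\le u\Big\},$$

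where $A$, $b$, $u$ are rational and each $F_j:\mathbb R\to\mathbb R$ is convex. Its binary size $size(I)$ includes a description of each $F_j$. A fixed algorithm returns the rational value of $F_j$ at a rational point in time polynomial in the sizes of the point and the description. We write $OPT$ for the optimal value. For a rational $\varepsilon>0$, a feasible $x$ is *$\varepsilon$-approximate* if $F(x)\le OPT+\varepsilon$.

As in [3], the input includes a rational feasible point $z$ with $\mathbf 0<z<u$, of size polynomial in $size(I)$. For a feasible instance this can be arranged by linear programming. Minimize and maximize each variable, eliminate the variables whose two extreme values agree, and average the $2n$ solutions found. Put

$$\Gamma=F(z)-OPT,\qquad U=\|u\|_\infty,\qquad K=\max_j\max\{|F_j(0)-F_j(-1)|,\ |F_j(u_j+1)-F_j(u_j)|\}.$$

The algorithm does not need to know $\Gamma$.

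We use one property of convex functions of one variable: the slope of a secant does not decrease when either endpoint moves to the right. In particular, $F_j$ is $K$-Lipschitz on $[0,u_j]$, and so $\Gamma\le nKU$.

The *LP oracle* is any polynomial algorithm which, given rational vectors $c^+$ and $c^-$ with $c^++c^->\mathbf 0$, returns a solution $(p,q)$ of

$$(c^+)^Tp+(c^-)^Tq<0,\qquad A(p-q)=\mathbf 0,\qquad p,q\ge\mathbf 0, \tag{2}$$

or reports that there is none. This is system (23) of [3], with $c^1=-c^-$ and $c^2=c^+$.

Running times count arithmetic operations, comparisons, and roundings to an integer. (The estimate (1) likewise makes no separate charge for rounding the step length.) We will show that all numbers have polynomial size, so the algorithm is also polynomial in the bit model. Throughout, $\log\gamma$ means $\log_2\max\{2,\gamma\}$.

## 3. Approximation by two-piece linear functions.

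The idea is to assign a slope to each of the $2n$ coordinate directions at the current point. The resulting model will exceed the true change of $F$ by $\delta$ at the end of a short step, and by at most $4n\delta$ at any feasible point. The first property gives progress, and the second gives a stopping test.

Let $\delta_0=\varepsilon/(4n)$, and let $N$ be the least positive integer with $2^{-N}KU\le\delta_0$. In this section, $\delta\ge\delta_0$ is fixed.

Consider a convex function $f$ on $[0,s]$, where $0<s\le U$, such that $|f(t)|\le Kt$. Call $s/2,s/4,\dots,s/2^N$ the *trial steps*, and define

$$r=\min\left\{\frac{f(t)+\delta}{t}\ \Big|\ t\text{ is a trial step}\right\},\qquad c=\frac{\delta}{U}\left\lceil\frac{rU}{\delta}\right\rceil. \tag{3}$$

Let $\tau$ be a trial step at which the minimum is attained.

**Lemma 1.** *The numbers $c$ and $\tau$ satisfy*

$$f(t)\le ct-\delta t/\tau,\qquad \forall t\in[0,\tau], \tag{4}$$

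$$f(t)\ge ct-4\delta,\qquad \forall t\in[0,s]. \tag{5}$$

*Proof.* Since $f(0)=0$, the ratio $f(t)/t$ is nondecreasing. For $t\le\tau$ this gives $f(t)\le tf(\tau)/\tau=rt-\delta t/\tau$, and (4) follows from $r\le c$.

We have $ct\le rt+\delta$ on $[0,s]$, so for (5) it is enough to show that $rt-f(t)\le3\delta$. Let $h=s/2^N$. If $t\ge h$, some trial step $t'$ satisfies $t'\le t\le 2t'$, and

$$f(t)\ge t\,\frac{f(t')}{t'}\ge t\left(r-\frac{\delta}{t'}\right)\ge rt-2\delta.$$

If $t<h$, then $r\le K+\delta/h$ and $f(t)\ge-Kt$ give $rt-f(t)\le2Kh+\delta\le3\delta$. ■

Now let $x$ be feasible with $\mathbf 0<x<u$. Its *slacks* are $s_j^+=u_j-x_j$ and $s_j^-=x_j$. Apply (3) to the $2n$ functions

$$f_j^\pm(t)=F_j(x_j\pm t)-F_j(x_j),\qquad t\in[0,s_j^\pm],$$

and denote the results by $c_j^\pm$ and $\tau_j^\pm$. Comparing the secants on the two sides of $x_j$, we get

$$c_j^+>\frac{f_j^+(\tau_j^+)}{\tau_j^+}\ge-\frac{f_j^-(\tau_j^-)}{\tau_j^-}>-c_j^-.$$

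Thus $c^++c^->\mathbf 0$. For $v\in\mathbb R^n$, put

$$L(v)=\sum_j c_j^\pm|v_j|,\qquad M(v)=\max_j\frac{|v_j|}{\tau_j^\pm},$$

where the superscript in term $j$ is the sign of $v_j$ (either sign if $v_j=0$).

**Lemma 2.** *If (2) has no solution, then $F(x)\le OPT+4n\delta$. If $(p,q)$ solves (2), then $w=p-q$ is nonzero, and*

$$x'=x+\frac{w}{M(w)} \tag{6}$$

*is a feasible point with $F(x')<F(x)-\delta$. Each slack of $x'$ is at least half the corresponding slack of $x$.*

*Proof.* Since $c^++c^->\mathbf 0$, the value $L(v)$ is the minimum of $(c^+)^Tp+(c^-)^Tq$ over all $p,q\ge\mathbf 0$ with $p-q=v$.

Suppose that (2) has no solution, and let $v=x^*-x$, where $x^*$ is optimal. Then $Av=\mathbf 0$, and hence $L(v)\ge0$. Summing (5) over the coordinates gives

$$F(x^*)-F(x)\ge L(v)-4n\delta\ge-4n\delta.$$

Suppose that $(p,q)$ solves (2). Then $L(w)<0$, so $w\ne\mathbf 0$. The vector $v=w/M(w)$ satisfies $Av=\mathbf 0$, $L(v)<0$, and $M(v)=1$. In particular, $|v_j|\le\tau_j^\pm\le s_j^\pm/2$, which proves feasibility and the claim about slacks. Summing (4) gives

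$$F(x')-F(x)\le L(v)-\delta\sum_j\frac{|v_j|}{\tau_j^\pm}\le L(v)-\delta M(v)<-\delta.\qquad ■$$

## 4. Scaling algorithm.

The algorithm applies Lemma 2 repeatedly and adjusts $\delta$ according to the outcome.

> **Input:** An instance $I$, an accuracy $\varepsilon$, and a feasible $z$ with $\mathbf 0<z<u$.
> **Output:** An $\varepsilon$-approximate solution.
>
> Compute $K$ and $N$; $x:=z$; $\delta:=\delta_0$;
> **while** $\delta\ge\delta_0$ **do**
> &emsp;Compute $c^\pm$ and $\tau^\pm$ at $x$ by (3), and call the LP oracle for (2);
> &emsp;**if** it returns a solution (*success*) **then** replace $x$ by the point (6) and set $\delta:=2\delta$;
> &emsp;**else** (*failure*) set $\delta:=\delta/2$;
> **end**
> Return $x$.

By Lemma 2, the point $x$ stays feasible with $\mathbf 0<x<u$, and $F(x)$ never increases.

**Lemma 3.** *The algorithm returns an $\varepsilon$-approximate solution after $R=O\left(n\log\frac{n\Gamma}{\varepsilon}\right)$ iterations.*

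*Proof.* Fix a scale $\delta=2^i\delta_0$ with $i\ge0$. After the first success at this scale, the algorithm can return to it only through a failure at scale $2\delta$. From then on, $F(x)-OPT\le8n\delta$ by Lemma 2. Each success at scale $\delta$ lowers $F$ by more than $\delta$, so there are at most $8n+1$ such successes in all.

A success also requires $\delta<\Gamma$, which leaves at most $1+\log(\Gamma/\delta_0)$ scales. Since the scale starts at $\delta_0$ and never drops below $\delta_0/2$, failures outnumber successes by at most one. This bounds $R$. The last iteration is a failure at scale $\delta_0$, so the final gap is at most $4n\delta_0=\varepsilon$. ■

Let $T$ and $P$ be the largest times spent, during the run, on one oracle call and on one evaluation of a function $F_j$, respectively.

**Theorem 4.** *Let $I$, $z$, $\varepsilon$, and the LP oracle be as in Section 2. The scaling algorithm finds an $\varepsilon$-approximate solution $x$, with $\mathbf 0<x<u$, in time*

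$$O\left(\left(T+Pn\log\frac{nKU}{\varepsilon}\right)n\log\frac{n\Gamma}{\varepsilon}\right).$$

*Moreover, $T$, $P$, and the sizes of all numbers computed are bounded by a polynomial in $size(I)$ and $size(\varepsilon)$. In particular, the bound (1) holds.*

*Proof.* An iteration takes one oracle call and $O(nN)$ evaluations and other operations, where $N=O(\log\frac{nKU}{\varepsilon})$. The initialization costs no more than this. So Lemma 3 gives the running time.

It remains to bound the sizes. The size of $K$ is polynomial because the $F_j$ are polynomially computable. As $\Gamma\le nKU$, the numbers $N$ and $R$ are polynomially bounded. Every scale $\delta=2^i\delta_0$ has $|i|\le R$, and so has polynomial size.

*The oracle calls.* Let $\sigma$ be the least slack of $z$. By Lemma 2, every slack $s$ during the run is at least $2^{-R}\sigma$. In (3) we have $-K\le r\le K+2\delta/s$. Each $c_j^\pm$ is therefore an integer multiple of $\delta/U$ with

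$$|c_j^\pm|\le K+2^{R+1}\delta/\sigma+\delta/U.$$

Hence it has polynomial size, *whatever the size of $x$*. A single polynomial thus bounds the sizes of all systems (2) in the run. Consequently $T$ and the sizes of all the vectors $w$ are polynomially bounded.

*The iterates.* The step (6) has the form $x'=x+2^{-k}s\,w/|w_i|$ for some index $i$, some $k\le N$, and $s\in\{x_i,u_i-x_i\}$. It is unchanged by positive scaling of $w$, so for this estimate we may take $w$ to be an integer vector of polynomial size. If $D$ is a common denominator of the components of $x$ and $u$, then $2^N|w_i|D$ is one for $x'$ and $u$. Each of the $R$ iterations thus adds polynomially many bits to $D$. Since $\mathbf 0<x<u$, all iterates have polynomial size.

The same is then true of the arguments $x_j\pm2^{-k}s_j^\pm$ of $F_j$. This bounds $P$ and the sizes of the function values. Every other number arises from those already considered by a constant number of operations. ■

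The minimum in (3) can also be found without scanning the whole list.

**Corollary 5.** *Under the assumptions of Theorem 4, the algorithm can be implemented to run in time*

$$O\left(\log\frac{nKU}{\varepsilon}+\left(T+Pn\log\log\frac{nKU}{\varepsilon}\right)n\log\frac{n\Gamma}{\varepsilon}\right).$$

*Proof.* The quotient in (3) is smaller at $t$ than at $2t$ exactly when $f(2t)-2f(t)>\delta$. The left-hand side is nondecreasing in $t$, because for $t<t'$ the secant slope over $[2t,2t']$ is at least that over $[t,t']$. Along $s/2,s/4,\dots,s/2^N$, the quotient therefore decreases strictly up to some index and is nondecreasing afterwards. Tabulate $2^{-1},\dots,2^{-N}$ once. Bisection on the index then finds $\tau$ with $O(\log N)$ evaluations. ■

## 5. Canceling cycles in network flow problems.

Let $A$ be the incidence matrix of a directed graph with $n$ arcs and $m$ nodes, none of them isolated. Give arc $j$ the cost $c_j^+$, and add a reverse arc of cost $c_j^-$. A solution of (2) is a circulation of negative cost in this graph. Circulations decompose into directed cycles, so (2) is solvable exactly when some directed cycle has negative cost.

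The Bellman–Ford algorithm can therefore serve as the LP oracle, with $T=O(mn)$. Under the assumptions of Theorem 4, the running time becomes

$$O\left(\left(m+P\log\frac{nKU}{\varepsilon}\right)n^2\log\frac{n\Gamma}{\varepsilon}\right).$$

Compared with [3, Section 5], this saves one logarithmic factor in the evaluation term.

## 6. Conclusions.

Chubanov's bound follows from the two one-dimensional inequalities (4) and (5) and a count of the successes at each scale. The slopes may be rounded because (5) tolerates an error of order $\delta$. This rounding keeps the size of the current point out of the oracle's input, so any solution of the homogeneous system can serve as a direction. Separability is what allows us to sum (4) and (5) over the coordinates, and we make no claim about nonseparable objectives.
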